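\documentclass[a4paper,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\theenumi)}

\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\sat}{\mathfrak{sat}}
\newcommand{\satr}{\mathrm{sat}_\R}
\newcommand{\Lloc}{L^\infty_{\mathrm{loc}}}

\begin{document}

\title[A short proof of ISS for collocated systems]{A short proof of input-to-state stability for collocated systems with monotone feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Jacob, Schwenninger and Vorberg. It concerns collocated systems on Hilbert spaces with a bounded input operator, a semigroup satisfying $\|T(t)\|\le \e^{-\alpha t}$ for some $\alpha>0$, and a monotone feedback that is Lipschitz on bounded sets and vanishes at zero. Such systems are input-to-state stable (ISS), and the squared norm is an ISS Lyapunov function. The proof writes the mild solution as a mean value and expands one square. It needs neither regularity of solutions nor approximation, and it covers all locally essentially bounded disturbances. Two examples delimit the assumption on the semigroup.
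\end{abstract}
\maketitle

\section{Introduction}

This note is concerned with the closed-loop system
\begin{equation}\label{SLD}\tag{$\Sigma_{SLD}$}
\begin{cases}
\dot x(t)=Ax(t)-B\sigma\big(B^*x(t)+d(t)\big),\\
x(0)=x_0.
\end{cases}
\end{equation}
It arises when the output $B^*x$ of the linear system $\dot x=Ax+Bu$ is perturbed by a disturbance $d$ and fed back through a nonlinearity $\sigma$. Throughout, $X$ and $U$ are Hilbert spaces, $A$ generates a strongly continuous semigroup $(T(t))_{t\ge0}$ of contractions on $X$, and $B\in\mathcal L(U,X)$. The map $\sigma\colon U\to U$ is monotone, Lipschitz on bounded sets and zero at the origin, the model case being a saturation. Input-to-state stability (ISS) asks for a bound on the state by a decaying function of $\|x_0\|$ plus a function of the size of $d$; see \cite{MP} for a survey.

Stabilization by saturated feedback in infinite dimensions goes back to \cite{Sl,SL}, and its robustness with respect to $d$ was taken up by Marx, Chitour and Prieur \cite{MCP18,MCP20}. Jacob, Schwenninger and Vorberg \cite{JSV} showed that exponential stability of the unsaturated loop does not imply ISS of \eqref{SLD}. Their main positive result \cite[Thm.~2]{JSV} states that if $\|T(t)\|\le\e^{-\alpha t}$ for some $\alpha>0$, then $V(x)=\|x\|^2$ is an ISS Lyapunov function and \eqref{SLD} is ISS, both with respect to continuous disturbances. More recently, unbounded input operators have been treated in \cite{HP,Ma}, where the disturbed loop is studied under a cocoercivity condition that makes $\sigma$ globally Lipschitz.

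The obstacle in proving the theorem is that mild solutions need not be differentiable. In \cite{JSV} it is overcome by showing, with Gronwall's lemma and the Favard space of the semigroup, that solutions with regular data stay in $D(A)$ and are right-differentiable. The Lyapunov inequality is then integrated, extended by density and differentiated again, and an abstract Lyapunov theorem gives ISS. One could instead start from the classical energy inequality for mild solutions, see \cite[Ch.~III]{Br} or \cite[Lem.~2.1]{Mar}. Its usual proof, however, also constructs strong solutions and passes to a limit.

Here we avoid both regularity and approximation. With $f$ denoting the feedback term, the variation-of-constants formula can be written as
\[
x(h)=\frac1h\int_0^hT(h-s)\big(T(s)x_0-hf(s)\big)\ds .
\]
Expanding the squared norm of the bracket gives the Lyapunov inequality for all data at once, and ISS follows by a scalar comparison; see Theorem~\ref{thm:main}. The generator does not occur in the argument, and $d$ need not be continuous. Independently of this, we give a short proof of the counterexample from \cite{JSV} in Theorem~\ref{thm:counter}.

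The other ingredients are known. Dini derivatives are estimated directly from the variation-of-constants formula in \cite[Thm.~3]{JSV}, but by the triangle inequality, which discards the sign of the feedback. Comparing $\sigma(B^*x+d)$ with $\sigma(d)$ is a standard use of monotonicity; a variant for convex potentials appears in \cite[Sec.~3]{Mar}. The last step of our proof is the usual comparison argument for differential inequalities.

\section{ISS for systems with monotone feedback}

We adopt the terminology of \cite{JSV}.

\begin{definition}\label{def:sigma}
A map $\sigma\colon U\to U$ is an \emph{admissible feedback function} if $\sigma(0)=0$, if it has a finite Lipschitz constant $k_r$ on each ball $\{\|u\|\le r\}$, and if
\[
\Re\langle\sigma(u)-\sigma(v),u-v\rangle\ge0,\qquad u,v\in U.
\]
Given a Banach space $S$ embedded continuously and densely in $U$, so that $U\subset S'$, such a map is a \emph{saturation function} if, for some $C_0>0$ and all $u,v\in U$,
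\begin{equation}\label{eq:satfun}
\|\sigma(u)-u\|_{S'}\le\Re\langle\sigma(u),u\rangle,\qquad
\Re\langle u,\sigma(u+v)-\sigma(u)\rangle\le C_0\|v\|.
\end{equation}
\end{definition}

From now on $\sigma$ is admissible. We write $\Lloc$ for the measurable functions $d\colon[0,\infty)\to U$ that are essentially bounded on bounded intervals. This space contains the continuous disturbances $C([0,\infty);U)$.

\begin{definition}
Let $x_0\in X$ and $d\in\Lloc$. A \emph{mild solution} of \eqref{SLD} on $[0,t_1]$ is a function $x\in C([0,t_1];X)$ with
\begin{equation}\label{eq:mild}
x(t)=T(t)x_0-\int_0^tT(t-s)f(s)\ds,\qquad f(s):=B\sigma\big(B^*x(s)+d(s)\big),
\end{equation}
for all $t\in[0,t_1]$.
\end{definition}

As in \cite{JSV}, we take local well-posedness as the starting point: there is a unique mild solution on a maximal interval $[0,t_{\max})$, and it is unbounded if $t_{\max}<\infty$; cf.\ \cite[Thm.~6.1.4]{Pa}. Continuity of $d$ is not needed for this. Indeed, if $\|x_0\|$ and $\|d\|$ are at most $R$, the right-hand side of \eqref{eq:mild} is a strict contraction of the closed ball of radius $R+1$ in $C([0,\tau];X)$, for a $\tau>0$ depending only on $R$, $B$ and $\sigma$. The solution is called \emph{global} if $t_{\max}=\infty$.

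Let $\K_\infty$ be the set of increasing homeomorphisms of $[0,\infty)$. Let $\KL$ be the set of continuous $\beta\colon[0,\infty)^2\to[0,\infty)$ such that $\beta(\cdot,t)$ vanishes at zero and increases strictly, and $\beta(r,\cdot)$ decreases strictly to zero for $r>0$.

\begin{definition}\label{def:ISS}
Let $\mathcal U$ be $\Lloc$ or $C([0,\infty);U)$. System \eqref{SLD} is \emph{ISS} with respect to $\mathcal U$ if there are $\beta\in\KL$ and $\rho\in\K_\infty$ such that, for all $x_0\in X$ and $d\in\mathcal U$, the mild solution is global and
\[
\|x(t)\|\le\beta(\|x_0\|,t)+\rho\big(\|d\|_{L^\infty(0,t;U)}\big),\qquad t\ge0.
\]
It is \emph{uniformly globally asymptotically stable (UGAS)} if this holds for $d=0$. It is \emph{semi-globally exponentially stable in $D(A)$} if for each $r>0$ there are $M,\mu>0$ such that $\|x(t)\|\le M\e^{-\mu t}\|x_0\|$ for all $t\ge0$ whenever $d=0$, $x_0\in D(A)$ and $\|x_0\|_{D(A)}:=\|x_0\|+\|Ax_0\|\le r$.
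\end{definition}

We first recall why contractivity of the semigroup is not enough. The criterion of \cite{MCP20} for semi-global exponential stability, as formulated in \cite[Prop.~1 ii)]{JSV}, has the following hypotheses. The unsaturated system $\dot x=(A-BB^*)x$ is UGAS, $\sigma$ is a globally Lipschitz saturation function, and
\begin{equation}\label{eq:hyp}
2\Re\langle(A-BB^*)x,Px\rangle\le-\|x\|^2,\qquad \|B^*x\|_S\le c\|x\|_{D(A)},\qquad x\in D(A),
\end{equation}
for some $c>0$ and some bounded self-adjoint $P$ with $PD(A)\subset D(A)$. We shall not use this criterion. Put $\satr(z)=\max\{-1,\min\{1,z\}\}$ and $\sat(u)=\satr\circ u$.

\begin{theorem}[{\cite[Thm.~1]{JSV}}]\label{thm:counter}
Let $X=U=L^2(0,1;\R)$, $S=L^\infty(0,1;\R)$, $B=I$, $\sigma=\sat$, and let $Ay=y'$ on $D(A)=\{y\in H^1(0,1)\mid y(0)=y(1)\}$. Then
\begin{enumerate}
\item the hypotheses just listed are satisfied,
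\item \eqref{SLD} is semi-globally exponentially stable in $D(A)$,
\item \eqref{SLD} is not UGAS, and hence not ISS.
\end{enumerate}
\end{theorem}

\begin{proof}
The semigroup is the periodic shift, which is unitary. So $A-I$ generates the exponentially stable semigroup $\e^{-t}T(t)$. As $\|y\|_{L^\infty}\le\|y\|+\|y'\|$ on $H^1(0,1)$, \eqref{eq:hyp} holds with $P=I$ and $c=1$. The function $\satr$ is nondecreasing and $1$-Lipschitz. Distinguishing $|z|\le1$ from $|z|>1$, we see that $|\satr(z)-z|\le z\,\satr(z)$ and $z(\satr(z+w)-\satr(z))\le|w|$. Integration gives \eqref{eq:satfun}, and i) follows.

Let $\varphi_t$ be the flow of $\dot z=-\satr(z)$ on $\R$. Apply $T(t)$ to the identity
\[
\varphi_t\circ x_0=x_0-\int_0^t\sat(\varphi_s\circ x_0)\ds .
\]
Since shifts commute with $\sat$, this shows that $x(t)=T(t)(\varphi_t\circ x_0)$ is the mild solution for $d=0$. Thus $\|x(t)\|=\|\varphi_t\circ x_0\|$. Now $|\varphi_t(z)|$ decreases with speed $\min\{1,|\varphi_t(z)|\}$, so
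\[
|z|-t\le|\varphi_t(z)|\le\e^{-t/R}|z|\qquad\text{if }R\ge\max\{1,|z|\}.
\]
The upper bound gives ii) with $M=1$ and $\mu=1/\max\{1,r\}$. For the unit vectors $x_0=n\mathbf 1_{(0,1/n^2)}$, the lower bound gives $\|x(t)\|\ge1-t/n$. UGAS would therefore force $\beta(1,t)\ge1$ for all $t$, which proves iii).
\end{proof}

We turn to the positive result. The upper right Dini derivative is denoted by $D^+$.

\begin{definition}\label{def:Lyap}
A continuous map $V\colon X\to[0,\infty)$ is an \emph{ISS Lyapunov function} for \eqref{SLD} with respect to $\mathcal U$ if there are $\psi_1,\psi_2,\psi_3,\rho\in\K_\infty$ such that $\psi_1(\|x_0\|)\le V(x_0)\le\psi_2(\|x_0\|)$ and
\[
\dot V_d(x_0):=D^+(V\circ x)(0)\le-\psi_3(\|x_0\|)+\rho\big(\|d\|_{L^\infty(0,\infty;U)}\big)
\]
for all $x_0\in X$ and $d\in\mathcal U$, where $x$ is the corresponding mild solution.
\end{definition}

The gain will be expressed through
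\[
g(r):=\|B\|\sup_{\|v\|\le r}\|\sigma(v)\|,\qquad r\ge0 .
\]
We have $g(0)=0$ and $0\le g(r')-g(r)\le\|B\|k_R(r'-r)$ for $r\le r'\le R$. Hence $\tilde g(r):=g(r)+r$ is a majorant of $g$ in $\K_\infty$.

\begin{theorem}\label{thm:main}
Let $\sigma$ be an admissible feedback function, and assume that $\|T(t)\|\le\e^{-\alpha t}$ for some $\alpha>0$ and all $t\ge0$. Then $V(x)=\|x\|^2$ is an ISS Lyapunov function for \eqref{SLD}, and \eqref{SLD} is ISS, both with respect to $\Lloc$ and in particular with respect to $C([0,\infty);U)$. Explicitly, for all $x_0\in X$ and $d\in\Lloc$,
\begin{equation}\label{eq:ISS}
\|x(t)\|\le\e^{-\alpha t}\|x_0\|+\frac1\alpha\,g\big(\|d\|_{L^\infty(0,t;U)}\big),\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Let $x$ be a mild solution on $[0,t_1]$ and let $f$ be as in \eqref{eq:mild}. Put $\gamma=g(\|d\|_{L^\infty(0,t_1;U)})$ and $K=\|f\|_{L^\infty(0,t_1;X)}<\infty$. Monotonicity of $\sigma$ at the points $B^*x(s)+d(s)$ and $d(s)$ gives, for almost every $s$,
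\begin{equation}\label{eq:mono}
-\Re\langle f(s),x(s)\rangle\le-\Re\langle\sigma(d(s)),B^*x(s)\rangle\le\gamma\|x(s)\|.
\end{equation}
For $0<h\le t_1$, the semigroup law turns \eqref{eq:mild} into
\begin{equation}\label{eq:mean}
x(h)=\frac1h\int_0^hT(h-s)\big(T(s)x_0-hf(s)\big)\ds .
\end{equation}
For $s\le h$ we have $\|x(s)-T(s)x_0\|\le Kh$ by \eqref{eq:mild}. So \eqref{eq:mono} yields $-\Re\langle f(s),T(s)x_0\rangle\le\gamma(\|x_0\|+Kh)+K^2h$. Expanding the square, we get
\[
\|T(s)x_0-hf(s)\|^2\le\e^{-2\alpha s}\|x_0\|^2+2h\gamma\|x_0\|+Ch^2,\qquad C:=2\gamma K+3K^2 .
\]
As $\|T(h-s)\|^2\le\e^{-2\alpha(h-s)}\le1$, the integrand in \eqref{eq:mean} has squared norm at most $\e^{-2\alpha h}\|x_0\|^2+2h\gamma\|x_0\|+Ch^2$ for almost every $s$. The same bound then holds for its mean value $x(h)$. Subtracting $\|x_0\|^2$, dividing by $h$ and letting $h\searrow0$, we obtain
\begin{equation}\label{eq:Dini}
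\dot V_d(x_0)\le-2\alpha\|x_0\|^2+2\gamma\|x_0\|\le-\alpha\|x_0\|^2+\gamma^2/\alpha .
\end{equation}
Thus $V$ is an ISS Lyapunov function, with $\rho=\tilde g^2/\alpha$.

To prove \eqref{eq:ISS} at $t=t_1$, let $c>\gamma/\alpha$ and $b(t)=\e^{-\alpha t}\|x_0\|+c$, and suppose that $\|x(t_1)\|>b(t_1)$. Since $\|x_0\|<b(0)$, there is a last time $t_0<t_1$ with $\|x(t_0)\|=b(t_0)$, and $\|x\|>b$ on $(t_0,t_1]$. Therefore
\[
D^+(V\circ x)(t_0)\ge2b(t_0)b'(t_0)=-2\alpha\|x(t_0)\|^2+2\alpha c\|x(t_0)\| .
\]
Because $\alpha c>\gamma$ and $x(t_0)\ne0$, this contradicts the first inequality in \eqref{eq:Dini} for the mild solution $x(t_0+\cdot)$ with disturbance $d(t_0+\cdot)$. Letting $c\searrow\gamma/\alpha$ gives \eqref{eq:ISS} on $[0,t_{\max})$. This bound excludes $t_{\max}<\infty$, so \eqref{SLD} is ISS with $\beta(r,t)=\e^{-\alpha t}r$ and $\rho=\tilde g/\alpha$.
\end{proof}

\begin{remark}\leavevmode
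\begin{enumerate}
\item If $d$ is continuous, as in \cite[Thm.~2]{JSV}, the step from \eqref{eq:mono} to \eqref{eq:Dini} is shorter still. Then $f$ is continuous, \eqref{eq:mono} holds at $s=0$, and \eqref{eq:mild} reads $x(h)=T(h)(x_0-hf(0))+o(h)$. Hence
\[
\|x(h)\|^2\le\e^{-2\alpha h}\|x_0-hf(0)\|^2+o(h)\le\e^{-2\alpha h}\|x_0\|^2+2h\gamma\|x_0\|+o(h).
\]
Formula \eqref{eq:mean} replaces this single Euler step by an average of such steps, which makes continuity unnecessary.
\item The choice of the point $d(s)$ in \eqref{eq:mono} matters. In \cite{JSV} the feedback is compared with $\sigma(B^*x(s))$, which leads to a gain proportional to $k_r^2\|d\|^2$ with $r>\|B^*x_0\|$. This suffices for globally Lipschitz $\sigma$, but in general that gain depends on $x_0$, which Definition~\ref{def:Lyap} does not allow. In fact no quadratic gain need exist for $V$. For $X=U=\R$, $A=-1$, $B=1$, $\sigma(u)=u^3$ and constant $d$, one finds $\dot V_d(-d/2)=d^4/8-d^2/2$. The function $g$ is independent of $x_0$, so the proof above covers every admissible $\sigma$.
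\end{enumerate}
\end{remark}

It is asked in \cite[Sec.~3]{JSV} whether the theorem extends to all exponentially stable contraction semigroups. For general admissible feedback functions it does not.

\begin{example}\label{ex}
Let $X=U=\R^2$, $B=I$, and
\[
A=\begin{pmatrix}0&1\\-1&-1\end{pmatrix},\qquad
\sigma(u)=\begin{pmatrix}0&1\\-1&0\end{pmatrix}u .
\]
The matrix $A$ is dissipative and has the eigenvalues $(-1\pm\mathrm i\sqrt3)/2$. So it generates an exponentially stable contraction semigroup, and the unsaturated system is UGAS. The map $\sigma$ is linear and skew-symmetric, hence admissible. For $d=0$, however, \eqref{SLD} becomes $\dot x_1=0$, $\dot x_2=-x_2$, which is not UGAS and thus not ISS.
\end{example}

\section{Conclusion}

Under the assumption $\|T(t)\|\le\e^{-\alpha t}$ with $\alpha>0$, ISS of \eqref{SLD} follows from the monotonicity estimate \eqref{eq:mono} and the mean value formula \eqref{eq:mean}. This gives the theorem of \cite{JSV} for all locally essentially bounded disturbances, with the explicit bound \eqref{eq:ISS}. Theorem~\ref{thm:counter} shows that $\alpha=0$ cannot be allowed. Example~\ref{ex} shows that the assumption cannot be relaxed to contractivity together with exponential stability. The feedback in that example violates \eqref{eq:satfun}, so the corresponding question for saturation functions is not decided here. Our argument also does not reach unbounded operators $B$, since it uses that the feedback term is bounded in $X$.

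\end{document}
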